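# Bernoulli Designs Tolerate a Constant Fraction of Distributed Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$-sparse regression in $p$ dimensions when an adversary may overwrite a fraction $\varepsilon$ of the responses and of every column of the design. Known algorithms recover the support only for $\varepsilon\lesssim 1/\sqrt k$, and for Gaussian designs this is unavoidable even without noise. We ask whether the Bernoulli design, which the existing theory treats in the same way, has the same limit. It does not. If the coefficients are generic and the responses are accurate to $O(k)$ bits, the exact threshold is $\varepsilon=1/8$. With polynomially many bits, we give a polynomial time algorithm that tolerates a constant $\varepsilon$, identifies the support, and estimates the coefficients to within the noise level from $O(k+\log p)$ samples. This sample size appears to be new even when only whole rows are corrupted, where earlier efficient methods use order $k^2\log p$ samples. We also show that, up to logarithms, the $1/\sqrt k$ limit returns if the design is Gaussian, the coefficients are $\pm1$, or the signal to noise ratio is polynomial.

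## I. Introduction

Sparse regression explains a response by a few covariates chosen from a long list. When each covariate comes from its own sensor or assay, errors need not be confined to a few observations. Chen, Caramanis and Mannor [6] modeled this by *distributed corruption*: an adversary alters a fraction $\varepsilon$ of each column, choosing different rows in different columns. Once $\varepsilon$ exceeds $1/k$, every equation may be wrong. Nevertheless, for coefficients of comparable size, their Robust Matching Pursuit (RoMP) finds the support when $\varepsilon\lesssim1/(\sqrt k\log p)$. For Gaussian covariates, a barrier at order $1/\sqrt k$ was later proved, and it persists with no noise and unlimited data [8].

The guarantee for RoMP covers Gaussian and symmetric Bernoulli designs alike, and the two are usually interchangeable in compressed sensing. This paper asks whether they are interchangeable here. *Does the $1/\sqrt k$ barrier belong to the corruption model, or to the Gaussian design?*

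For generic regressors and accurate responses, it belongs to the design. Take $k$ coefficients drawn uniformly from $[1,2]$, with no noise. Under the Gaussian design, no method survives $\varepsilon\gg\sqrt{(\log k)/k}$. Under the Bernoulli design, the same regressor can be identified for every $\varepsilon<1/8$.

The reason is arithmetic. If the coefficients satisfy no integer relation, then every integer relation among authentic responses also holds in each relevant column. So the responses alone reveal the span of these columns, and each observed column can be compared with that span. A true column has correlation about $1/\sqrt k$ with the response, but it lies in the span.

Corrupted responses are the main obstacle. They add arbitrary directions to the span, and can make its vectors enormous on the corrupted rows. Moreover, the span comes with no preferred basis, so there is no known covariance against which to look for outliers. Our main technical result is a filter that resolves this with a linear number of samples.

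**Paper Contributions:**

1. We prove a converse for all designs with i.i.d. entries and all regressors. If a response carries $\mathcal I$ nats about its covariates, support recovery fails beyond $\varepsilon=\sqrt{\mathcal I/(2k)}$. Constant tolerance therefore requires exponentially small noise.
2. For Bernoulli designs and generic regressors, we show that $O(k)$ bits of accuracy suffice, and that the threshold is then exactly $1/8$.
3. At higher, still polynomial, bit precision, we give a polynomial time algorithm with constant tolerance and the order-optimal sample size $O(k+\log p)$.

## II. Problem Setup

The unknown $\beta^*\in\mathbb R^p$ has support $\Lambda$ of size $k$, where $1\le k<p$. Unless stated otherwise, the authentic design $X\in\{\pm1\}^{N\times p}$ has independent uniform entries, with rows $x_i$ and columns $X_j$. The authentic responses are $\langle x_i,\beta^*\rangle+\xi_i$. The noise is arbitrary subject to $|\xi_i|\le\sigma$, where $\sigma>0$ is known and includes rounding error. We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and $\ell_\infty$ norms. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants.

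**Definition (Distributed Corruption).** An adversary who knows $X$, $\beta^*$ and $\xi$ replaces at most $\varepsilon_XN$ entries of each column and at most $\varepsilon_yN$ responses. The corruption has *level* $\varepsilon$ if $\varepsilon_X=\varepsilon_y=\varepsilon$.

We observe the resulting columns $a_1,\dots,a_p$ and response vector $y$. An entry other than $\pm1$ is certainly corrupted, so we reset it to $1$. In the notation of [6], $N=n+n_1$ and $\varepsilon N=n_1/2$.

**Definition (Separation).** The regressor is *$(H,\sigma)$-separated* if $|\langle r,\beta^*_\Lambda\rangle|>2H\sigma$ for every nonzero $r\in\mathbb Z^k$ with $|r|_\infty\le H$.

**Goal:** Recover $\Lambda$ exactly and $\beta^*$ to within $O(\sigma)$, for $\varepsilon$ as large as possible.

*Remark.* Separation is a genericity condition. Almost every $\beta^*_\Lambda$ has rationally independent entries, and is then $(H,\sigma)$-separated for all small enough $\sigma$. Quantitatively, suppose the nonzero coefficients are independent with densities at most $1$. Each $\langle r,\beta^*_\Lambda\rangle$ then has density at most $1$, so

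$$\Pr[\text{not }(H,\sigma)\text{-separated}]\le 4H\sigma(2H+1)^k. \tag{1}$$

## III. Related Work

When only responses are corrupted, $\ell_1$ methods tolerate a constant fraction of errors [5, 12]. When whole rows are corrupted, the known polynomial time methods for a constant fraction use order $k^2\log p$ samples or more [2, 14, 15]. There is evidence that the quadratic dependence is necessary for noisy Gaussian designs [4, 14]. These algorithms allow ordinary noise levels, which ours does not, but their sample requirements remain quadratic as the noise vanishes.

Errors in individual cells were studied under random contamination in [1] and adversarially in [6, 8, 16]. Diakonikolas, Diakonikolas, Kane, Lee and Pittas [8] show that with $d$ standard Gaussian covariates, level $7/\sqrt d$ forces worst-case error $\Omega(|\beta^*|)$. For mean estimation, [16] shows that redundancy among coordinates can be used to repair cells. Our columns are independent, and the only redundancy is the single unknown linear equation.

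Lattice reduction has been used for regression at exponentially small noise by Gamarnik, Kızıldağ and Zadik [11]. There the design is known and the coefficients have discrete structure. Here the design is discrete and untrusted, and the coefficients are unknown reals. See [21] for another case in which lattice reduction overcomes an apparent computational barrier.

The work closest to our method concerns the hidden subset sum problem, in which both the weights and the binary matrix are unknown. Our first stage is the orthogonal lattice step of Nguyen and Stern [18], adapted to real data and analyzed under adversarial errors. Coron and Gini [7] complete that attack in polynomial time from polynomially many uncorrupted sums. Identifiability of finite alphabet mixtures is studied in [3]. Removing suspicious rows according to a score is the filtering idea of [9]. What is new here is the score and its analysis.

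## IV. Failure of All Methods at Low Precision

We begin with the situations in which nothing can substantially improve on RoMP. They explain the hypotheses of our later results.

**Theorem 1.** *Let the authentic samples be i.i.d. copies of $(x,y)$, where $x$ has i.i.d. entries with any law and $(x_\Lambda,y)$ is independent of the other entries. Let $\mathcal I=I(x_\Lambda;y)$, and suppose the columns are presented in uniformly random order. If $\varepsilon\ge\sqrt{\mathcal I/(2k)}+\gamma$ with $\gamma>0$, then there is an adversary, who leaves the responses unchanged, against whom every estimator finds the support with probability at most*

$$\frac1{p-k+1}+ke^{-2\gamma^2N}.$$

**Corollary 2.** *The same conclusion holds for $\varepsilon\ge C\sqrt{\Phi/k}+\gamma$ in each of the following cases.*

1. *The design has any i.i.d. law of variance one, the noise is independent and uniform on $[-\sigma,\sigma]$, and $\Phi=\log(2+|\beta^*|/\sigma)$.*
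2. *The design is Bernoulli, there is no noise, the nonzero coefficients are $\pm1$, and $\Phi=\log(k+1)$.*
3. *The design is standard Gaussian, there is no noise, and $\Phi=\log(2|\beta^*|/\min_{j\in\Lambda}|\beta^*_j|)$.*

All proofs are in Section VIII. By the first case, a tolerance independent of $k$ requires $\Omega(k)$ accurate bits per response, whatever i.i.d. design is used.

## V. Exhaustive Search and the Exact Threshold

For the Bernoulli design, this number of bits is also sufficient.

**Theorem 3.** *Let $\gamma>0$.*

1. *Suppose $\varepsilon_X+\varepsilon_y\le\frac14-\gamma$, and $\beta^*$ is $(1,2\sigma)$-separated with $|\beta^*|_\infty\le M$. If*
$$\gamma^2N\ge k\log(3kM/\sigma)+\log(pk),$$
*then an estimator that knows $k,M,\sigma$ recovers $\Lambda$ with probability at least $1-e^{-\gamma^2N}$.*
2. *Suppose $\varepsilon_X+\varepsilon_y\ge\frac14+\gamma$. Take any $\beta^*$, and obtain $\beta'$ by moving one nonzero coefficient to an index outside $\Lambda$. Even without noise, no estimator finds the support with probability above $\frac12+2e^{-\gamma^2N/2}$ under both regressors.*

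By (1), coefficients uniform on $[1,2]$ satisfy the hypothesis with $\sigma=6^{-k}/2$, except with probability $4\cdot2^{-k}$. For equal budgets the threshold is $\varepsilon=1/8$, or $n_1=n/3$ in the notation of [6]. The estimator takes exponential time, and in this example uses $O(k^2+\log p)$ samples. We improve on both next.

## VI. Proposed Approach: Relation Matching Pursuit

Like RoMP, Relation Matching Pursuit (ReMP) examines columns one at a time. It matches them against a subspace $V$ computed from the responses.

> **Algorithm 1: Relation Subspace**
>
> Input: $y,\sigma$.
>
> Compute an LLL-reduced basis $b_1,\dots,b_N$ of the lattice $\{(q,\langle q,y\rangle/\sigma):q\in\mathbb Z^N\}$. Let $q_l$ consist of the first $N$ coordinates of $b_l$.
>
> Output: $V=\{q_l:|b_l|\le(2N)^N\}^\perp\subseteq\mathbb R^N$.

On the rows with authentic responses, $V$ will coincide with the column space of $X_\Lambda$. The second stage deletes rows until the other coordinates of $V$ do no harm.

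For vectors indexed by any set of rows, we use the normalized norms

$$\|u\|^2=\frac1N\sum_iu_i^2,\qquad \|u\|_1=\frac1N\sum_i|u_i|.$$

A subscript $T$ denotes restriction to the rows in $T$. Matrix norms are normalized accordingly: $\|W\|_{\rm op}=\max_{|v|=1}\|Wv\|$, and $\|W\|_F^2$ is the sum of the squared norms of the columns. We set $\operatorname{sign}(0)=1$.

Let $\mathrm{Split}(W,a)$ denote any orthogonal projector $J$ such that

$$\|W(I-J)\|_{\rm op}\le2a,\qquad \|WJ\|_F^2\ge a^2\operatorname{rank}J. \tag{2}$$

The projector onto the right singular vectors with singular value above $a$ is one choice. The factor $2$ leaves room for finite precision.

Finally, fix a small absolute constant $\varepsilon_0$. In the algorithm and its analysis, put $t=\lfloor\varepsilon_0N\rfloor$ and $\varepsilon=t/N$.

> **Algorithm 2: Relation Matching Pursuit (ReMP)**
>
> Input: $a_1,\dots,a_p,y,\sigma$. Compute $V$ by Algorithm 1 and set $K=\{1,\dots,N\}$. Repeat the following at most $2t$ times, with all vectors restricted to $K$ and $V_K=\{u_K:u\in V\}$.
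>
> 1. *Match.* For each $j$, let $u_j$ minimize $\|a_j-u\|_1$ over those $u\in V_K$ with $\|u_T\|_1\le30\sqrt\varepsilon$ for all $|T|\le t$. Set $s_j=\operatorname{sign}(u_j)$.
> 2. *Select.* Let $\Gamma$ be the set of $j$ for which $s_j$ and $a_j$ differ in at most $3t$ rows. Form $U=[u_j]_{j\in\Gamma}$, $S=[s_j]_{j\in\Gamma}$ and $R=U-S$.
> 3. *Score.* Let $J=\mathrm{Split}(U,3)$, $J'=\mathrm{Split}(R,1/8)$, $Y=UJ$ and $\mathcal C=\ker J\cap\ker J'$. Let $Q$ be the orthogonal projector onto $V_K\cap(U\mathcal C)^\perp$. Give row $i$ the score
> $$\tau_i=\frac1N\sum_{j\in\Gamma}(R_{ij}^2+Y_{ij}^2)+Q_{ii}.$$
> 4. *Stop or delete.* If all scores vanish, output $\hat\beta$ with $\hat\beta_\Gamma\in\arg\min_b\|y-Sb\|_1$ and zeros elsewhere. Otherwise, delete from $K$ one of the $t$ highest-scoring rows, chosen with probability proportional to its score.

The three terms of the score measure three defects. The fitted columns may fail to be sign vectors ($R$), some of their combinations may be too long ($Y$), and their remaining combinations may fail to fill the subspace ($Q$).

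## VII. Performance Guarantees for ReMP

### A. The Distributed Corruption Model

**Theorem 4.** *There are absolute constants $\varepsilon_0,c,C>0$ with the following property. Suppose $N\ge C(k+\log p)$, the regressor is $(N^{N^2},\sigma)$-separated, and the corruption level is at most $\varepsilon_0$. Then with probability at least $1-e^{-cN}$, over the design and the random deletions, ReMP outputs $\hat\beta$ with*

$$\operatorname{supp}\hat\beta=\Lambda,\qquad|\hat\beta-\beta^*|\le5\sigma.$$

*Its running time is polynomial in $N$, $p$ and the bit length of the rational input $(y,\sigma)$.*

We add four comments.

1. By (1), random coefficients with densities at most $1$ satisfy the hypothesis with $\sigma=N^{-3kN^2}$, except with probability $12N^{-N^2}$. Thus $O(kN^2\log N)$ bits after the binary point suffice.
2. Extra rows need not cost extra precision. At level $\varepsilon_0/2$, one can run ReMP on $C'(k+\log p)$ randomly chosen rows. By Hoeffding's inequality, these have level at most $\varepsilon_0$ with high probability.
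3. The sample size is optimal in order for $p\ge2k$, even without corruption. Fewer than $k$ rows cannot determine $k$ generic coefficients. If $N\le\log_2(p-k)-2$, a given true column is duplicated outside the support with probability above $0.98$.
4. The algorithm is given neither $k$ nor the actual corruption level.

### B. The Row Corruption Model

Replacing $\varepsilon_0N$ rows changes at most $\varepsilon_0N$ entries in each column. This gives the following.

**Corollary 5.** *The conclusions of Theorem 4 hold when at most $\varepsilon_0N$ covariate/response pairs are replaced arbitrarily.*

For generic regressors at high precision, this lowers the sample size for efficient recovery from order $k^2\log p$ to order $k+\log p$.

## VIII. Proofs

The adversaries in the converses are randomized, and do nothing if their construction would exceed the budget. Two technical points are deferred to the appendix.

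### A. Proof of Theorem 1 and Corollary 2

We use Marton's sequential coupling [17]. To spread its cost evenly over columns, we use the polymatroid structure familiar from multiple access channels [19].

For $D\subseteq\Lambda$, put $f(D)=\mathcal I-I(x_{\Lambda\setminus D};y)$. By independence of the entries, for $j\in\Lambda\setminus D$,

$$f(D\cup\{j\})-f(D)=I\big(x_j;\,y,x_{\Lambda\setminus(D\cup\{j\})}\big).$$

This is nonnegative and nonincreasing in $D$. Hence $f$ is monotone and submodular, with $f(\emptyset)=0$.

Choose a nonempty $D$ minimizing $\lambda=f(D)/|D|$, so that $\lambda\le\mathcal I/k$. Then $\lambda|D'|\le f(D')$ for all $D'\subseteq D$, with equality at $D$. In other words, the constant vector $\lambda$ lies in the base polytope of $f$ on $D$. By Edmonds' theorem [10], this polytope is the convex hull of the vectors of successive increments of $f$ along orderings of $D$. Reversing these orderings gives a random order on $D$ for which

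$$\mathcal I_j=I\big(x_j;\,y,x_{\Lambda\setminus D},x_{\text{before }j}\big)$$

has mean $\lambda$ for every $j\in D$.

The adversary draws such an order independently in each row and follows it. It replaces $x_j$ by $x_j'$, using a maximal coupling between the conditional law of $x_j$ given $(y,x_{\Lambda\setminus D},x_{\text{before }j})$ and its marginal law. Given these variables and the earlier replacements, $x'_j$ has the marginal law. So $x_D'$ has i.i.d. entries and is independent of $y$ and all other columns.

By Pinsker's and Jensen's inequalities, $\Pr[x_j'\ne x_j]\le\sqrt{\lambda/2}$. By Hoeffding's inequality, the budget is exceeded with probability at most $ke^{-2\gamma^2N}$. In the modified data, the columns in $D$ are exchangeable with the $p-k$ irrelevant ones. Even given the positions of $\Lambda\setminus D$, at least $p-k+1$ supports are equally likely. This proves the theorem.

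In case 1 of the corollary,

$$\mathcal I\le\tfrac12\log\big(2\pi e(|\beta^*|^2+\sigma^2/3)\big)-\log(2\sigma)\lesssim\Phi.$$

In case 2, the response takes $k+1$ values, so $\mathcal I\le\Phi$.

In case 3, first resample one uniformly chosen entry $j\in\Lambda$ in each row. This changes each entry with probability at most $1/k$. The new row $\tilde x$ is standard Gaussian and independent of $j$, so

$$I(\tilde x;y)\le I(\tilde x;y\mid j)=\frac1k\sum_{l\in\Lambda}\log\frac{|\beta^*|}{|\beta_l^*|}\le\Phi.$$

Now apply the construction above to $(\tilde x,y)$. In total, each entry changes with probability at most $1/k+\sqrt{\Phi/(2k)}$. ∎

### B. Proof of Theorem 3

*Part 1.* Consider all $b\in(\sigma/k)\mathbb Z^k$ with $|b|_\infty\le M+\sigma$ whose signed sums $\langle s,b\rangle$, $s\in\{\pm1\}^k$, are more than $5\sigma$ apart. Since $M>4\sigma$, there are at most $(3kM/\sigma)^k$ such $b$.

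For each $b$, decode $y_i$ to the sign vector $s$ with $|y_i-\langle s,b\rangle|\le1.5\sigma$, leaving row $i$ blank if there is none. This produces a matrix with $k$ columns. Select $j$ if $a_j$ agrees with a column of one of these matrices in more than $3N/4$ rows.

The signed sums of $\beta^*_\Lambda$ are more than $8\sigma$ apart. Its nearest grid point is within $\sigma/2$ in $\ell_1$, so it is among the candidates and decodes every authentic response correctly. Each true column therefore has agreement at least $(1-\varepsilon_X-\varepsilon_y)N>3N/4$.

For any candidate $b$, an authentic response is either left blank or decoded to the unique $s$ with $|\langle x_i,\beta^*\rangle-\langle s,b\rangle|\le2.5\sigma$. Form a matrix from these vectors $s$, using a fixed sign vector in rows where none exists. This matrix depends only on $b$ and $X_\Lambda$.

For $j\notin\Lambda$, the column $X_j$ agrees with a given column of this matrix in more than $(\frac12+\gamma)N$ rows with probability at most $e^{-2\gamma^2N}$. Corruption adds at most $(\frac14-\gamma)N$ agreements. A union bound finishes the proof.

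*Part 2.* Suppose the coefficient moves from $j$ to $j'$. Choose $\alpha_X,\alpha_y\ge0$ with sum $1/4$, such that $\alpha_X\le(\varepsilon_X-\gamma/2)_+$ and $\alpha_y\le(\varepsilon_y-\gamma/2)_+$.

The adversary acts only on rows with $X_{ij}\ne X_{ij'}$, since the two models agree on the others. With probability $2\alpha_X$ it swaps these two entries. With probability $2\alpha_y$ it instead substitutes the response of the other regressor. Either action converts the row to the other model, and the total conversion probability is $1/2$.

Under both regressors, the rows are then i.i.d. from the equal mixture of the two models. The numbers of swaps and substitutions are binomial with means $\alpha_XN$ and $\alpha_yN$. Thus a budget is exceeded with probability at most $2e^{-\gamma^2N/2}$, and the claim follows. ∎

### C. Proof of Theorem 4

We choose $\varepsilon_0$ small and then $C$ large, so that $k\le t\le N/4-1$ and $\varepsilon\ge\varepsilon_0/2$. Constants hidden by $\lesssim$ do not depend on $\varepsilon_0$. Write $Z=X_\Lambda$, $L=\log(1/\varepsilon)$ and $\delta=C_0\sqrt{\varepsilon L}$, where $C_0$ is an absolute constant independent of $\varepsilon_0$.

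The proof rests on three lemmas. The first collects standard properties of the design and is proved in the appendix.

**Lemma 6.** *With probability at least $1-e^{-cN}$, the following hold for all $w\in\mathbb R^k$ and all sets $T$ of at most $4t$ rows.*

*(a) $\|(Zw)_T\|\le\delta|w|$.*

*(b) $0.9|w|\le\|(Zw)_{T^c}\|\le1.1|w|$ and $\|(Zw)_{T^c}\|_1\ge|w|/2$.*

*(c) For every $j\notin\Lambda$, the vectors $\operatorname{sign}(Zw)$ and $X_j$ differ in at least $N/4$ rows.*

The second shows that corrupted responses cannot create false relations among authentic ones.

**Lemma 7.** *Let $G_0$ be the set of rows with authentic responses. Then $V_{G_0}=\{(Zw)_{G_0}:w\in\mathbb R^k\}$.*

*Proof.* Let $\mathcal N$ be the space of vectors $q$ supported on $G_0$ with $Z^\top q=0$. Taking orthogonal complements in $\mathbb R^{G_0}$, it suffices to prove that $V^\perp\cap\mathbb R^{G_0}=\mathcal N$.

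We use a consequence of Cramer's rule and Hadamard's inequality. If an integer matrix has at most $d$ rows and entries bounded by $B$, where $d,B\ge1$, then its kernel is spanned by integer vectors of $\ell_1$ norm at most $(d+1)(\sqrt dB)^d$.

In particular, $\mathcal N$ is spanned by integer vectors with $|q|_1\le(k+1)k^{k/2}$. For these, $|\langle q,y\rangle|=|\langle q,\xi\rangle|\le\sigma|q|_1$, so the corresponding lattice vectors have length at most $N^N$.

An LLL-reduced basis satisfies $|b_l|\le2^{(i-1)/2}|b_i^*|$ for $l\le i$, where the $b_i^*$ are its Gram–Schmidt vectors [13, Proposition 1.6]. If $b_i$ is the last basis vector appearing in a lattice vector of length at most $N^N$, then $|b_i^*|\le N^N$. Hence $b_1,\dots,b_i$ all pass the test in Algorithm 1. This proves $\mathcal N\subseteq V^\perp$.

For the other inclusion, put $B=(2N)^N$ and $H=N^{N^2}$. A combination $q=\sum_l v_lq_l$ of the retained vectors is supported on $G_0$ exactly when $v$ solves a system of at most $t$ integer equations with coefficients bounded by $B$. So $V^\perp\cap\mathbb R^{G_0}$ is spanned by such combinations with $v$ integral and $|v|_1\le N(\sqrt NB)^t$. They satisfy

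$$|q|_1\le N(\sqrt NB)^{t+1}\le H,\qquad|\langle q,y\rangle|\le|v|_1B\sigma\le H\sigma.$$

The integer vector $r=Z^\top q$ then has $|r|_\infty\le H$ and $|\langle r,\beta^*_\Lambda\rangle|=|\langle q,y-\xi\rangle|\le2H\sigma$. Separation forces $r=0$, so $q\in\mathcal N$. ∎

The third lemma is the core of the argument. It says that the scores point to the corrupted responses, however these were chosen.

**Lemma 8.** *Assume the conclusions of Lemmas 6 and 7. In any round, let $G=K\cap G_0$, $O=K\setminus G_0$ and $\Omega=\sum_{i\in O}\tau_i$. Then:*

*(i) $\Gamma\subseteq\Lambda$;*

*(ii) $\sum_{i\in K}\tau_i\lesssim L\Omega$;*

*(iii) $\sum_{i\in T}\tau_i\le\Omega/3$ for every $T\subseteq G$ with $|T|\le t$;*

*(iv) if $\Omega=0$, then $U_G=(X_\Gamma)_G$.*

*Proof.* At most $3t$ of the original rows lie outside $G$. So for each $u\in V_K$ there is a unique $w(u)\in\mathbb R^k$ with $u_G=(Zw(u))_G$, and the linear map $w$ is onto.

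Diagonalize the quadratic form $\|u_G\|^2$ in an orthonormal basis of $V_K$. Let $V_b$ be spanned by the eigenvectors with eigenvalue below $24^{-2}$, and let $V_g$ be spanned by the others. The directions in $V_b$ are those dominated by corrupted rows. Write $P_b,P_g$ for the two projectors and $m=\dim V_b$. For all $u\in V_K$,

$$\|P_gu\|\le24\|u_G\|\le27|w(u)|,\qquad\|u_O\|^2\ge\tfrac12\|P_bu\|^2. \tag{3}$$

In particular, $w$ is injective on $V_g$, and $\dim V_K\le k+m$.

Let $\Pi$ be the orthogonal projector onto $w(V_g)^\perp$. Its rank is at most $m$. Index the standard basis $(e_j)$ of $\mathbb R^k$ by $\Lambda$ and put $\pi_j=|\Pi e_j|$, so that $\sum_j\pi_j^2\le m$.

*Step 1: the error of each fit.* For $j\in\Lambda$, define $\theta_j=w(u_j)-e_j$. Take $z_j\in V_g$ with $w(z_j)=e_j-\Pi e_j$. By (3), $\|z_j\|\le27$, so Cauchy–Schwarz shows that $z_j$ is feasible in the matching step.

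Let $d_j=u_j-z_j$, and let $T_j$ be the set of corrupted rows of column $j$. On $G\setminus T_j$ we have $a_j-z_j=Z\Pi e_j$. Optimality of $u_j$ and the triangle inequality give

$$\|(d_j)_{G\setminus T_j}\|_1\le2\|(Z\Pi e_j)_{G\setminus T_j}\|_1+\|(d_j)_{G\cap T_j}\|_1+\|(d_j)_O\|_1.$$

By Lemma 6, this implies

$$(\tfrac12-\delta)|w(d_j)|\le2.2\pi_j+\|(d_j)_O\|_1.$$

The last term is at most $60\sqrt\varepsilon$, because $u_j$ and $z_j$ are both feasible. By (3), it is also at most

$$\sqrt\varepsilon\|d_j\|\le\sqrt\varepsilon\big(27|w(d_j)|+\|P_bu_j\|\big).$$

For small $\varepsilon$, the multiple of $|w(d_j)|$ can be absorbed on the left. Since $\theta_j=w(d_j)-\Pi e_j$, we obtain

$$|\theta_j|\lesssim\pi_j+\sqrt\varepsilon\min\{1,\|P_bu_j\|\}. \tag{4}$$

*Step 2: the selected columns.* If $j$ is selected, then $\operatorname{sign}(Zw(u_j))$ differs from $X_j$ in at most $3t+t+3t<N/4$ of the original rows. Lemma 6(c) gives (i).

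For $j\in\Lambda$, we have $u_j=X_j+Z\theta_j$ on $G$. Entry by entry on $G$, it follows that

$$|s_j-X_j|\le2|Z\theta_j|,\qquad|u_j-s_j|\le|Z\theta_j|. \tag{5}$$

If $j\in\Gamma$, then $s_j\ne X_j$ in at most $4t$ rows of $G$. Put $\rho^2=\sum_{j\in\Gamma}|\theta_j|^2$ and $E=(S-X_\Gamma)_G$. By (5) and Lemma 6(a),

$$\|E\|_F\le2\delta\rho. \tag{6}$$

Thus rounding to signs shrinks the error by the small factor $2\delta$.

If $j\in\Lambda\setminus\Gamma$, then $s_j\ne X_j$ in at least $t$ rows of $G$. Applying Lemma 6(a) to $t$ of these rows gives $\varepsilon\le\delta^2|\theta_j|^2$, that is, $|\theta_j|\ge1/(C_0\sqrt L)$. For small $\varepsilon$, (4) then forces $\pi_j^2\gtrsim1/L$. Hence

$$k-|\Gamma|\lesssim Lm. \tag{7}$$

*Step 3: the sizes of $Y$ and $R$.* By (2), $\|P_bU\|_F\le6\sqrt m+\|Y\|_F$. Squaring and summing (4) therefore gives

$$\rho\lesssim\sqrt m+\sqrt\varepsilon\|Y\|_F.$$

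On the other hand, Lemma 6(b) and (2) give

$$\|Y_G\|_F\le1.1\big(\sqrt{\operatorname{rank}J}+\rho\big)\le\tfrac12\|Y\|_F+1.1\rho.$$

Since $\|Y_O\|_F^2\le\Omega$, we get $\|Y\|_F\lesssim\rho+\sqrt\Omega$. Also, $\|R\|_F^2\le1.21\rho^2+\Omega$ by (5). Combining these bounds for small $\varepsilon$, and using (2) for the ranks,

$$\rho^2+\|Y\|_F^2+\|R\|_F^2+\operatorname{rank}J+\operatorname{rank}J'\lesssim m+\Omega. \tag{8}$$

*Step 4: the score detects $V_b$.* Let $\mathcal C'$ consist of the vectors in $\mathcal C$ orthogonal to all right singular vectors of $E$ with singular value above $1/8$. By (6), its codimension $\nu$ in $\mathcal C$ satisfies $\nu\le256\delta^2\rho^2$.

For $v\in\mathcal C'$, we have $\|Uv\|\le6|v|$, $\|Rv\|\le|v|/4$ and $\|Ev\|\le|v|/8$. As $U_G=(X_\Gamma)_G+E+R_G$,

$$\|(Uv)_G\|\ge(0.9-\tfrac18-\tfrac14)|v|\ge\tfrac12|v|\ge\tfrac1{12}\|Uv\|. \tag{9}$$

Take a unit vector $g\in V_b$ and any $u\in U\mathcal C'$, and put $\Delta=\|g-u\|$. By (9),

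$$1-\Delta\le\|u\|\le12\|u_G\|\le12(\tfrac1{24}+\Delta),$$

so $\Delta\ge1/26$.

Let $Q'$ be the projector onto $V_K\cap(U\mathcal C')^\perp$. We have just shown that $\operatorname{tr}(Q'P_b)\ge m/676$. Moreover, $Q'-Q$ is a projector of rank at most $\nu$. Summing the second inequality in (3) over an orthonormal basis of the range of $Q$ gives

$$\Omega\ge\sum_{i\in O}Q_{ii}\ge\tfrac12\operatorname{tr}(QP_b)\ge\tfrac12\Big(\frac m{676}-\nu\Big).$$

By (8), this yields $m\lesssim\Omega+\delta^2(m+\Omega)$. For small $\varepsilon$ we conclude that

$$m\lesssim\Omega. \tag{10}$$

*Step 5: conclusion.* By (9), $U$ is injective on $\mathcal C'$. Using (7), (8) and (10),

$$\operatorname{rank}Q\le k+m-\big(|\Gamma|-\operatorname{rank}J-\operatorname{rank}J'-\nu\big)\lesssim L\Omega.$$

The total score is $\|R\|_F^2+\|Y\|_F^2+\operatorname{rank}Q$, so (ii) follows.

Let $T\subseteq G$ with $|T|\le t$. By Lemma 6, every $u\in V_K$ satisfies $\|u_T\|\le2\delta\|u\|$. Apply this to the columns of $Y$ and to an orthonormal basis of the range of $Q$, and use (5) for $R$. We find

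$$\sum_{i\in T}\tau_i\le\delta^2\rho^2+4\delta^2\big(\|Y\|_F^2+\operatorname{rank}Q\big)\lesssim\varepsilon L^2\Omega.$$

This is at most $\Omega/3$ for small $\varepsilon_0$, which proves (iii). Finally, $\Omega=0$ implies $\rho=0$ by (8) and (10), which is (iv). ∎

We can now prove the theorem. Consider a round in which the algorithm does not stop. Then $\Omega>0$ by (ii). Since $|O|\le t$, the $t$ highest scores sum to at least $\Omega$. By (iii), rows of $G$ contribute at most $\Omega/3$ to this sum. So, conditionally on the past, each deletion removes a corrupted response with probability at least $2/3$.

There are at most $t$ corrupted responses. The probability of making $2t$ deletions is therefore at most

$$\Pr[\mathrm{Bin}(2t,2/3)\le t]\le e^{-t/9}.$$

When the algorithm stops, $R$, $Y$ and $Q$ vanish, and $J=0$ by (2). Then $V_K=U\mathcal C$, so $|\Gamma|\ge\dim V_K\ge k$. By (i), $\Gamma=\Lambda$. We also have $S=U$, $\|S\|_{\rm op}\le6$ and, by (iv), $S_G=Z_G$.

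Put $h=\hat\beta_\Lambda-\beta^*_\Lambda$. Optimality in the final regression gives

$$\tfrac12|h|\le\|(Sh)_G\|_1\le2\sigma+\|(Sh)_O\|_1\le2\sigma+6\sqrt\varepsilon|h|.$$

Thus $|h|\le5\sigma$ for small $\varepsilon_0$. Separation gives $|\beta^*_j|>5\sigma$ for $j\in\Lambda$, so no estimated coefficient on $\Lambda$ vanishes. The running time is verified in the appendix. ∎

## IX. Conclusion

Under distributed corruption, Gaussian and Bernoulli designs are not interchangeable. For generic coefficients of comparable size and accurate responses, the first has a tolerance that vanishes with $k$, while the second has threshold $1/8$. A constant tolerance is attainable in polynomial time from $O(k+\log p)$ samples.

Two gaps remain. Our efficient algorithm has a small, unoptimized tolerance, and we reach $1/8$ only by exhaustive search. It also uses $O(kN^2\log N)$ bits per response, whereas $\Theta(k)$ bits are necessary and sufficient when time is unlimited.

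## Appendix

### A. Proof of Lemma 6

(a) An $n\times k$ Bernoulli matrix has unnormalized operator norm at most $C(\sqrt n+\sqrt k+\eta)$, except with probability $2e^{-\eta^2}$ [20, Theorem 4.4.5]. There are at most $e^{4tL}$ sets of $4t$ rows. Take $\eta^2=5tL$, use $k\le t$, and apply a union bound.

(b) When $N/k$ is large, all singular values of $Z/\sqrt N$ lie in $[0.95,1.05]$, except with probability $e^{-cN}$ [20, Theorem 4.6.1]. Together with (a), this gives the first claim.

For a unit vector $w$ and a Bernoulli vector $x$, we have $\mathbb E\langle x,w\rangle^2=1$ and $\mathbb E\langle x,w\rangle^4\le3$. Hölder's inequality gives $\mathbb E|\langle x,w\rangle|\ge1/\sqrt3$, and hence

$$\mathbb E\min\{|\langle x,w\rangle|,100\}\ge1/\sqrt3-1/100>0.56.$$

By symmetrization and contraction, the largest deviation of the corresponding empirical mean over all unit $w$ has expectation at most $4\sqrt{k/N}$. The bounded differences inequality then gives $\|Zw\|_1\ge0.55$ for all unit $w$, except with probability $e^{-cN}$. By (a), removing $T$ loses at most $\delta\le0.05$.

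(c) By Sauer's lemma, $\operatorname{sign}(Zw)$ takes at most $(eN/k)^k$ values. A column outside $\Lambda$ is independent of $Z$, so it lies within Hamming distance $N/4$ of a given value with probability at most $e^{-N/8}$. A union bound over values and columns finishes the proof. ∎

### B. Running Time of ReMP

LLL reduction takes polynomial time on rational input [13] and yields a rational basis of $V$ of polynomial size.

The matching step is a linear program. Indeed, the sum of the $t$ largest values of $|u_i|$ equals

$$\min_{\lambda\ge0}\Big(t\lambda+\sum_i(|u_i|-\lambda)_+\Big).$$

The bound $30\sqrt\varepsilon$ may be replaced by any rational number in $[27\sqrt\varepsilon,30\sqrt\varepsilon]$ without changing the proof.

To compute $\mathrm{Split}(W,a)$, choose a threshold in $[5a/4,7a/4]$ at distance $\gtrsim a/N$ from all normalized singular values of $W$. The spectral projector at this threshold satisfies (2) with room to spare. So does every orthogonal projector of the same rank within operator distance $a/(4(1+\|W\|_{\rm op}))$ of it. An approximate singular value decomposition produces a rational such projector in polynomial time.

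The remaining operations are rational linear algebra and one final linear program. Each round starts afresh from $V$ and $K$, so bit lengths do not accumulate across rounds. ∎
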